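\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MAD}{\mathrm{MAD}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\cd}{\stackrel{d}{\longrightarrow}}
\renewcommand{\hat}{\widehat}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[CLT for robust wavelet estimators under finite variance]{Central limit theorems for the robust wavelet estimation of the memory parameter of a linear process with finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

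\begin{document}

\begin{abstract}
Kouamo, L\'evy-Leduc and Moulines proved the asymptotic normality of two robust wavelet regression estimators of the memory parameter of a Gaussian series. One uses the median absolute deviation and the other the Rousseeuw--Croux scale estimator. We remove the Gaussian assumption. For linear processes, we find a necessary and sufficient condition on the innovations for their theorem to remain true. The condition is restrictive: for an ARFIMA process whose innovations have a nonzero fourth cumulant, the theorem fails for the Rousseeuw--Croux estimator at every rate faster than $n^{1/3}$. We then introduce a scale-matched robust estimator. With a sufficiently smooth wavelet, it satisfies the Central Limit Theorem over the whole range of scales allowed in the Gaussian case, for every innovation law with finite variance. No higher moment, density or symmetry is needed, and the limiting variance does not depend on the law. The limit theorems persist when a growing number of arbitrary outliers or level shifts is added to the data.
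\end{abstract}

\maketitle

\section{Introduction}

Long memory is measured at coarse time scales, where the effective sample is small and a few aberrant values can decide the outcome. Series from network traffic, hydrology and finance contain such values, and they are seldom Gaussian. An estimator of the memory parameter should therefore resist outliers and remain valid for a wide class of distributions. We show that these two requirements conflict for the usual robust wavelet estimators, and we construct an estimator which meets both.

The model is the following. Let $(\xi_s)_{s\in\Z}$ be i.i.d.\ with $\E\xi_0=0$ and $\E\xi_0^2=1$. Write $B$ for the backshift and $\Delta=I-B$. We call $X$ a \emph{linear $M(d)$ process} if, for a positive integer $M\ge d$,
\begin{equation}\label{model}
\Delta^MX=\Delta^{M-d}(a\star\xi),
\end{equation}
where $a\in\ell^2(\Z)$ is real and $\hat a(\lambda)=\sum_sa_se^{-\ii\lambda s}$ satisfies
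\begin{equation}\label{filter}
|\hat a(\lambda)-a_\circ e^{\ii\tau\lambda}|\le L|\lambda|^\beta,\qquad|\lambda|\le\pi,
\end{equation}
for some $a_\circ>0$, $\tau\in\R$, $L>0$ and $0<\beta\le2$. The generalized spectral density of $X$ is $|1-e^{-\ii\lambda}|^{-2d}f^*(\lambda)$, where $f^*=|\hat a|^2/(2\pi)$ obeys the usual semi-parametric condition $|f^*(\lambda)-f^*(0)|\le C|\lambda|^\beta$ with $f^*(0)>0$. Conversely, every centered Gaussian process with such a generalized spectral density has the form \eqref{model}--\eqref{filter} in distribution: take $\hat a=\sqrt{2\pi f^*}$. Condition \eqref{filter} also holds when $\sum|s|^\beta|a_s|<\infty$ and $\sum a_s>0$. In particular it holds with $\beta=2$ for ARFIMA processes. The filter $a$ and the law of $\xi_0$ are unknown.

The wavelet estimator of Abry and Veitch \cite{AV} regresses the logarithm of the empirical variance of the wavelet coefficients on the scale index. Its Central Limit Theorem (CLT) is due to Moulines, Roueff and Taqqu \cite{MRTf} for Gaussian processes. Roueff and Taqqu \cite{RT} extended it to linear processes with $\E\xi_0^4<\infty$; unlike \eqref{filter}, their assumptions leave the phase of $\hat a$ free. A single outlier can ruin this estimator. Kouamo, L\'evy-Leduc and Moulines \cite{KLM} replaced the empirical variance by the square of the median absolute deviation (MAD) or of the estimator of Rousseeuw and Croux \cite{RC} (CR). If $X$ is Gaussian and the finest scale $J_0=J_0(n)$ satisfies
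\begin{equation}\label{adm}
N:=n2^{-J_0}\to\infty\quad\text{and}\quad n2^{-(1+2\beta)J_0}\to0,
\end{equation}
their Theorem~3 states that $\sqrt N(\hat d-d)$ has a centered normal limit. We call such a sequence $J_0$ \emph{admissible}. The related quantile estimators of Coeurjolly \cite{Co} were also studied for Gaussian processes. Recently, Lakmini and Vidakovic \cite{LV} pointed out that robust wavelet regressions are in general biased when the standardized law of the coefficients changes with the scale, and they showed the effect in simulations. For the log-periodogram, non-Gaussian linear processes have been treated by Edgeworth expansions, under moment and smoothness conditions on the innovations \cite{Ve,Fa}. We know of no published extension of the theorem of \cite{KLM} to such processes.

We prove two results. Theorem~\ref{th:iff} says exactly when the theorem of \cite{KLM} holds for a linear process. A moment condition of order $2+2\beta$ is needed and, if $\beta>1$, a combination of cumulants must vanish. Theorem~\ref{th:main}, the main result, gives a robust estimator which needs neither condition. Its CLT holds for all admissible $J_0$ with only two moments, the least for which the spectral density exists. The limit theorems allow $o_P(\sqrt N)$ outliers or level shifts of arbitrary size and position, whereas those of \cite{KLM} concern uncontaminated data.

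The new estimator rests on a simple observation. A coefficient at scale $j+1$ weights twice as many innovations as a coefficient at scale $j$, with the same profile. Its standardized law should thus be close to that of a normalized sum of two independent coefficients at scale $j$. We therefore take quantiles of alternating sums of coefficients, and double the number of terms each time the scale index decreases by one. The resulting laws agree up to $O(2^{-\beta j})$, however slowly they approach the normal law, so their non-normality cancels in the regression.

Several ingredients have antecedents. Quantiles of kernels of several observations are generalized $L$-statistics \cite{Se}. Comparing a series with shuffled copies, to separate dependence from the marginal law, is a familiar empirical device \cite{Ka}. The proof of Theorem~\ref{th:iff} follows the leading-term approach to rates in the CLT \cite{Ib,Ha}. That unequal weights can remove lattice effects was used in \cite{ABZ}; Lemma~\ref{lem:cf} is a version suited to wavelets.

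Section~\ref{sec:def} defines the estimators and Section~\ref{sec:res} states the results. They are proved in Section~\ref{sec:proofs}, with the help of four lemmas on the wavelet weights which are collected in Section~\ref{sec:lemmas}.

\section{Definition of the robust wavelet estimators of $d$}\label{sec:def}

\subsection{The wavelet setting}

Write $\hat g(\omega)=\int g(t)e^{-\ii\omega t}dt$. As in \cite{KLM,MRT}, the real functions $\phi,\psi\in L^2(\R)$ satisfy:
\begin{enumerate}
\item[(W1)] both have compact support, $\int\phi=1$ and $\int\psi^2=1$;
\item[(W2)] $|\hat\psi(\omega)|\le C(1+|\omega|)^{-\alpha}$ for some $\alpha>1$;
\item[(W3)] $\int t^l\psi(t)dt=0$ for $0\le l<M$;
\item[(W4)] $\sum_kk^l\phi(\cdot-k)$ is a polynomial of degree $l$ for $0\le l<M$.
\end{enumerate}
We keep their condition
\begin{equation}\label{range}
(1+\beta)/2-\alpha<d\le M,
\end{equation}
and we assume that \emph{at least one} of the following holds:
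\begin{enumerate}
\item[(A1)] $\alpha+d>\beta+1/2$;
\item[(A2)] $\sum|a_s|<\infty$ and $\limsup_{|u|\to\infty}|\E e^{\ii u\xi_0}|<1$ (Cram\'er's condition);
\item[(A3)] $\xi_0$ is Gaussian.
\end{enumerate}
Assumption (A1) is met by choosing a smooth wavelet, and it puts no restriction on the law of $\xi_0$. Assumption (A3) is the setting of \cite{KLM}. These hypotheses, together with \eqref{model} and \eqref{filter}, are in force throughout.

The wavelet coefficients are
\[
W_{j,k}=\sum_th_j(2^jk-t)X_t,\qquad h_j(t)=2^{-j/2}\int\phi(u+t)\psi(2^{-j}u)\,du .
\]
With the supports placed as in \cite{KLM}, those with $0\le k<n_j$ are computed from $X_1,\dots,X_n$, where $n_j=n2^{-j}+O(1)$. One has $h_j=\Delta^M\tilde h_j$, and both sequences vanish outside $|t|\le C_02^j$. We use the following estimates from \cite[Proposition~3 and Theorem~1]{MRT}. For $|\lambda|\le\pi$,
\begin{equation}\label{Hj}
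\begin{split}
|\hat h_j(\lambda)-2^{j/2}\hat\phi(\lambda)\overline{\hat\psi(2^j\lambda)}|&\le C2^{j(1/2-\alpha)}|\lambda|^M,\\
|\hat h_j(\lambda)|&\le C2^{j/2}|2^j\lambda|^M(1+2^j|\lambda|)^{-\alpha-M},
\end{split}
\end{equation}
and, with $\mathrm K(d)=\int|\omega|^{-2d}|\hat\psi(\omega)|^2d\omega$,
\begin{equation}\label{sigma}
\sigma_j^2:=\Var(W_{j,0})=f^*(0)\mathrm K(d)2^{2jd}\{1+O(2^{-\beta j})\}.
\end{equation}
Our limits involve the real function $\Psi$, of unit $L^2$ norm, and the correlations $\rho_u$ given by
\[
\hat\Psi(\omega)=\Big(\frac{2\pi}{\mathrm K(d)}\Big)^{1/2}(\ii\omega)^{-d}\,\overline{\hat\psi(\omega)},\qquad
\rho_u(k)=2^{-u/2}\int\Psi(2^{-u}x)\Psi(x+k)\,dx .
\]

\subsection{The estimators}

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Fix $z>0$ and put $p=2\Phi(z)-1$. An \emph{order} is an integer $r\ge1$ which is either even or equal to $1$. Set
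\[
S_r(y_1,\dots,y_r)=r^{-1/2}\sum_{l=1}^r(-1)^{l-1}y_l,
\]
and
\begin{equation}\label{scale}
\hat\sigma_{j,r}=z^{-1}\big\{|S_r(W_{j,k_1},\dots,W_{j,k_r})|:\ 0\le k_1,\dots,k_r<n_j\big\}_{(\lfloor pn_j^r\rfloor)},
\end{equation}
where the subscript denotes an order statistic. The proofs apply to any value between order statistics of ranks $pn_j^r+O(1)$, so the convention used for the median is irrelevant.

Fix $\ell\ge1$, orders $r_0,\dots,r_\ell$, and weights $\mathbf w=(w_0,\dots,w_\ell)^T$ with $\sum w_i=0$ and $2\log(2)\sum iw_i=1$. The estimator of $d$ is
\[
\hat d=\sum_{i=0}^\ell w_i\log\hat\sigma^2_{J_0+i,r_i}.
\]

\subsubsection{The MAD and CR estimators}
Taking all $r_i=1$ and $p=1/2$ gives $\hat d_{\MAD}$. Taking all $r_i=2$ and $p=1/4$ gives $\hat d_{\CR}$. These are the two robust estimators of \cite{KLM}.

\subsubsection{The scale-matched estimator}
We define $\hat d_{\SM}$ by
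\[
r_i=2^{\ell-i+1},\qquad0\le i\le\ell,
\]
with any fixed $p\in(0,1)$. For $p=1/4$, it uses the CR scale estimator at the coarsest scale.

\subsection{Contamination}

The estimators may be computed from $X_t+O_t$ instead of $X_t$. The perturbation $O$ may depend on $n$ and on $X$ in any way. Let $K_n$ be the least number of intervals into which $\{1,\dots,n\}$ can be cut so that $O$ is a polynomial of degree less than $M$ on each of them. An outlier adds at most two intervals, and a level shift at most one. We call the contamination \emph{sparse} if $K_n=o_P(\sqrt N)$. This includes the case $O=0$.

\section{Asymptotic properties of the estimators}\label{sec:res}

\subsection{The scale estimators}

Let $G_{j,r}$ be the distribution function of $|S_r|$ evaluated at $r$ independent copies of the uncontaminated variable $W_{j,0}/\sigma_j$. Let $z_{j,r}$ be its $p$-quantile, and put
\[
\varepsilon_{j,r}=2\log(z_{j,r}/z).
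\]
This number vanishes for Gaussian processes. Our first result shows that the law of $\xi_0$ acts on the scale estimators only through it. Below, $H_q$ is the $q$th Hermite polynomial.

\begin{theorem}\label{th:scale}
If $J_0$ is admissible and the contamination is sparse, then
\begin{equation}\label{cltscale}
\sqrt N\big(\log\hat\sigma^2_{J_0+i,r_i}-\log\sigma^2_{J_0+i}-\varepsilon_{J_0+i,r_i}\big)_{0\le i\le\ell}\cd\mathcal N(0,\mathbf V(d)),
\end{equation}
where
\begin{equation}\label{V}
\mathbf V_{i,i'}(d)=4\cdot2^{i\wedge i'}\sum_{q=2,4,\dots}\frac{H_{q-1}(z)^2}{z^2\,q!}\,(r_ir_{i'})^{1-q/2}\sum_{k\in\Z}\rho_{|i-i'|}(k)^q .
\end{equation}
If admissibility is weakened to $N\to\infty$ and $N=O(2^{2\beta J_0})$, the vector in \eqref{cltscale} is bounded in probability.
\end{theorem}

The next proposition is the reason for the choice of orders in $\hat d_{\SM}$.

\begin{proposition}\label{prop:match}
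For every even $r$, we have $\varepsilon_{j,2r}-\varepsilon_{j+1,r}=O(2^{-\beta j})$ as $j\to\infty$.
\end{proposition}

For the other two estimators we need the size of $\varepsilon_{j,r}$ itself. Put $\zeta=\xi_0$ if $*=\MAD$, and $\zeta=(\xi_0-\xi_1)/\sqrt2$ if $*=\CR$. When $\E\xi_0^4<\infty$ and $\beta>1$, let $\kappa_3=\E\zeta^3$, $\kappa_4=\E\zeta^4-3$ and
\begin{equation}\label{bstar}
b_*=\frac{\kappa_4}{12}(z^2-3)\int\Psi^4+\frac{\kappa_3^2}{36}(z^4-10z^2+15)\Big(\int\Psi^3\Big)^2 .
\end{equation}
Thus $b_{\CR}=0$ if and only if $\E\xi_0^4=3$. Define Condition $(\mathrm C_*)$ as follows:
\[
\begin{array}{ll}
0<\beta<1:&\Prob(|\xi_0|>x)=O(x^{-2-2\beta});\\[2pt]
\beta=1:&\E\xi_0^4<\infty;\\[2pt]
1<\beta<2:&\Prob(|\xi_0|>x)=O(x^{-2-2\beta})\ \text{ and }\ b_*=0;\\[2pt]
\beta=2:&\E\xi_0^6<\infty\ \text{ and }\ b_*=0.
\end{array}
\]

\begin{proposition}\label{prop:bias}
Let $*$ be $\MAD$ or $\CR$, and write $\varepsilon_j$ for the corresponding $\varepsilon_{j,r}$.
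\begin{enumerate}
\item[(i)] $\varepsilon_j\to0$, and $\varepsilon_j=\varepsilon_j'+O(2^{-\beta j})$ for a sequence $\varepsilon'_j$ which is eventually nonnegative or eventually nonpositive.
\item[(ii)] $\varepsilon_j=O(2^{-\beta j})$ if and only if $(\mathrm C_*)$ holds.
\item[(iii)] If $\beta>1$ and $\E\xi_0^4<\infty$, then $2^j\varepsilon_j\to b_*$.
\end{enumerate}
\end{proposition}

\begin{remark}
Without (A2) or (A3), the constant $1/2$ in (A1) cannot be lowered in Theorem~\ref{th:scale}. Let $\phi$ be the hat function with integer knots and $\psi$ its normalized second difference, so that $M=\alpha=2$. Let $X$ consist of independent random signs, so that $d=0$ and \eqref{filter} and \eqref{range} hold for all $\beta\le2$. Then (A1) reads $\beta<3/2$. The values of $h_j$, and hence of $\hat\sigma_{j,r}$, lie in lattices of span proportional to $2^{-3j/2}$. If $\beta>3/2$, some admissible $J_0$ satisfies $\sqrt N2^{-3J_0/2}\to\infty$. The gaps between the possible values of each coordinate in \eqref{cltscale} then diverge, which rules out a continuous limit.
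\end{remark}

\subsection{CLT for the regression estimators}

Let $\mathbf V_*(d)$ be the matrix \eqref{V} attached to $\hat d_*$.

\begin{theorem}\label{th:main}
Let $X$ be a linear $M(d)$ process satisfying the assumptions of Section~\ref{sec:def}, with no moment condition beyond $\E\xi_0^2=1$, and let the contamination be sparse. For every admissible $J_0$,
\[
\sqrt{n2^{-J_0}}\,(\hat d_{\SM}-d)\cd\mathcal N\big(0,\mathbf w^T\mathbf V_{\SM}(d)\mathbf w\big).
\]
If instead $2^{J_0}\asymp n^{1/(1+2\beta)}$, then $\hat d_{\SM}-d=O_P(n^{-\beta/(1+2\beta)})$.
\end{theorem}

The last rate is the minimax rate for Gaussian processes without contamination \cite{GRS}.

\begin{theorem}\label{th:iff}
Let $*$ be $\MAD$ or $\CR$.
\begin{enumerate}
\item[(i)] If $(\mathrm C_*)$ holds, then for every admissible $J_0$ and every sparse contamination,
\begin{equation}\label{cltd}
\sqrt{n2^{-J_0}}\,(\hat d_*-d)\cd\mathcal N\big(0,\mathbf w^T\mathbf V_*(d)\mathbf w\big).
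\end{equation}
\end{enumerate}
Assume now that $O=0$ and that $w_0+\dots+w_i<0$ for $0\le i<\ell$.
\begin{enumerate}
\item[(ii)] If the left side of \eqref{cltd} is bounded in probability for every admissible $J_0$, then $(\mathrm C_*)$ holds.
\item[(iii)] If $\beta>1$, $\E\xi_0^4<\infty$ and $b_*\ne0$, then $\sqrt N|\hat d_*-d|\to\infty$ in probability for every admissible $J_0$ such that $\sqrt N/n^{1/3}\to\infty$.
\end{enumerate}
\end{theorem}

The condition on $\mathbf w$ holds for every least squares regression with positive diagonal weights, including the one used in \cite{KLM}.

\begin{remark}
Gaussian innovations satisfy $(\mathrm C_*)$, so part (i) contains the theorem of \cite{KLM} for both robust estimators. Parseval's identity gives
\[
\rho_u(k)=\frac{2^{(d-1/2)u}}{\mathrm K(d)}\int|\omega|^{-2d}\,\overline{\hat\psi(\omega)}\,\hat\psi(2^{-u}\omega)e^{-\ii2^{-u}k\omega}d\omega,
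\]
which puts \eqref{V} in the form used there. The term $q=2$ of \eqref{V} is the covariance matrix $\mathbf V_{\mathrm{CL}}$ of the classical estimator. All terms are nonnegative and nonincreasing in the orders. Hence, for $p=1/4$, we have $\mathbf V_{\mathrm{CL}}\le\mathbf V_{\SM}\le\mathbf V_{\CR}$ entry by entry.
\end{remark}

\begin{remark}
Consider an ARFIMA process with uniform or Laplace innovations, so that $\beta=2$. Confidence intervals built from \eqref{cltd} for $\hat d_{\CR}$ have coverage tending to zero at every admissible rate $\sqrt N$ faster than $n^{1/3}$. The CLT for $\hat d_{\SM}$ holds at every rate $\sqrt N=o(n^{2/5})$. It does so even for Student innovations with any number of degrees of freedom larger than $2$.
\end{remark}

\section{Proofs}\label{sec:proofs}

By scaling we may take $a_\circ=1$. We write $m=2^j$ and $\gamma=\alpha+d$, so that $2\gamma>1+\beta$. The index $j$ is large, and the positive constants $c,C$ depend neither on $j$ nor on $n$. The standardized uncontaminated coefficients are
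\[
Y_{j,k}=\frac{W_{j,k}}{\sigma_j}=\sum_sv_j(mk-s)\xi_s,\qquad v_j=a\star v_j^\circ,\qquad\hat v_j^\circ(\lambda)=\frac{(1-e^{-\ii\lambda})^{-d}\,\hat h_j(\lambda)}{\sigma_j},
\]
and $\|v_j\|_2=1$. Define $Y^\circ_{j,k}$ in the same way from $v_j^\circ$. For a sequence $x$, put
\[
[x]^2=\frac1{n_j}\sum_s\Big(\sum_{0\le k<n_j}|x(mk-s)|\Big)^2 .
\]
This defines a shift-invariant norm with $\|x\|_2\le[x]\le\sqrt{n_j}\|x\|_2$. We call weights $x_j$, $J_0\le j\le J_0+\ell$, \emph{localized} if $[x_j]\le C$ and $\lim_{K\to\infty}\limsup_n[x_j\one_{|s|>Km}]=0$.

Let $\theta$ and $\theta_j$ be the characteristic functions of $\xi_0$ and $Y_{j,0}$. Put
\[
Q(u)=1-|\theta(u)|^2=\tfrac12\E|e^{\ii u(\xi_0-\xi_1)}-1|^2,
\]
and $Q(x)=\sum_sQ(x_s)$ for a sequence $x$. On numbers and on sequences, $\sqrt Q$ is even and subadditive. Moreover $Q(u)\le\min(u^2,1)$ and $|\theta(u)|\le e^{-Q(u)/2}$.

Take $\beta'>\beta$ and $\kappa>0$ from Lemma~\ref{lem:cf}. Write $\mathcal E(t)=\exp\{-c\min(t^2,m^\kappa)\}$, where $c$ may decrease from line to line. That lemma gives
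\begin{equation}\label{decay}
|\theta_j(t)|\le C\mathcal E(t),\qquad|t|\le2m^{\beta'}.
\end{equation}
On this range $\mathcal E$ absorbs powers of $|t|$, its integral is bounded, and its integral over $|t|>j$ is $O(m^{-\beta'})$.

\subsection{Two auxiliary results}

For $J_0\le j\le J_0+\ell$, put $T=\min(N,2^{\beta'J_0})$ and
\[
D_j(t)=\frac1{n_j}\sum_{0\le k<n_j}e^{\ii tY_{j,k}}-\theta_j(t),\qquad
Z_j(g)=\frac{\sqrt N}{n_j}\sum_{0\le k<n_j}\{g(Y_{j,k})-\E g(Y_{j,k})\}.
\]
Let $\mathcal B_T$ be the set of real continuous $g\in L^2(\R)$ such that $\hat g$ vanishes outside $[-T,T]$.

\begin{lemma}\label{lem:clt}
Assume that $N\to\infty$ and $N=O(2^{2\beta J_0})$.
\begin{enumerate}
\item[(i)] $\E|D_j(t)|^2\le C/N$ for $|t|\le T$, and $\Var Z_j(g)\le C\|g\|_2^2$ for $g\in\mathcal B_T$.
\item[(ii)] Let $J_0$ be admissible, and let $g_{n,i}\in\mathcal B_T$ converge to $g_i$ in $L^2(\R)$. Then $(Z_{J_0+i}(g_{n,i}))_{0\le i\le\ell}$ has a centered normal limit with covariances
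\begin{equation}\label{Sigma}
2^{i\wedge i'}\sum_{q\ge1}\frac{c_q(g_i)c_q(g_{i'})}{q!}\sum_k\rho_{|i-i'|}(k)^q,\qquad c_q(g)=\int gH_q\varphi .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose first that (A1) or (A2) holds. Let $k\ne l$ and $|t|,|u|\le T$. Put $x_s=tv_j(mk-s)$ and $y_s=uv_j(ml-s)$. By Cauchy--Schwarz,
\[
|\theta(x_s+y_s)-\theta(x_s)\theta(y_s)|\le\sqrt{Q(x_s)Q(y_s)}\le|x_sy_s|.
\]
Since $Q(x_s+y_s)\le2Q(x_s)+2Q(y_s)$, both $|\theta(x_s+y_s)|$ and $|\theta(x_s)\theta(y_s)|$ are at most $e^{-Q(x_s+y_s)/4}$. Telescoping the two products and using Lemma~\ref{lem:cf}, we get
\[
|\E e^{\ii tY_{j,k}+\ii uY_{j,l}}-\theta_j(t)\theta_j(u)|\le Ce^{-Q(x+y)/4}\sum_s|x_sy_s|
\le C\mathcal E(t)\mathcal E(u)\sum_s|v_j(mk-s)v_j(ml-s)|.
\]
Summed over $k$ and $l$, the last series gives at most $n_j[v_j]^2$, which is $O(n_j)$ by Lemma~\ref{lem:loc}. The terms $k=l$ are bounded by \eqref{decay}. Therefore
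\[
|\E D_j(t)D_j(u)|\le CN^{-1}\{\mathcal E(t+u)+\mathcal E(t)\mathcal E(u)\}.
\]
The choice $u=-t$ gives the first bound. The second follows from $Z_j(g)=\frac{\sqrt N}{2\pi}\int\hat gD_j$ and the inequalities of Young and Cauchy--Schwarz.

Under (A3), we use Mehler's formula. Entrywise powers of a correlation matrix have operator norm at most that of the matrix. Lemma~\ref{lem:w}(iv) thus gives $\Var Z_j(g)\le C\int g^2\varphi$ for every $g$, and both bounds follow.

(ii) By Lemma~\ref{lem:loc},
\begin{equation}\label{summable}
\sum_k\int|\Psi(2^{-u}x)\Psi(x+k)|\,dx<\infty .
\end{equation}
Hence \eqref{Sigma} is continuous in $g_i,g_{i'}\in L^2(\R)$. By (i), it suffices to treat $g_{n,i}=g_i$ with $\hat g_i$ compactly supported. Then $g=g_i$ is bounded and has bounded derivatives.

Under (A1) or (A2), the weights $v_j$ are localized. Under (A3) we replace them by $v_j^\circ$, as follows. The gradient of $\sum_k\{g(Y_{j,k})-g(Y^\circ_{j,k})\}$ with respect to $(\xi_s)$ is
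\[
\sum_kg'(Y_{j,k})(v_j-v_j^\circ)(mk-\cdot)+\sum_k\{g'(Y_{j,k})-g'(Y^\circ_{j,k})\}v_j^\circ(mk-\cdot).
\]
Its expected squared norm is $o(n_j)$ by Lemma~\ref{lem:w}(iv). By the Gaussian Poincar\'e inequality \cite[Chapter~3]{BLM}, the replacement changes $Z_j(g)$ by $o_P(1)$. In all cases we are left with localized weights, still written $v_j$, which satisfy Lemma~\ref{lem:w}(ii).

Put $\bar v=v_j\one_{|s|>Km}$, $\bar Y_k=\sum_s\bar v(mk-s)\xi_s$ and $Y^K_{j,k}=Y_{j,k}-\bar Y_k$. Setting $\xi_s$ to zero changes $U=\sum_k\{g(Y_{j,k})-g(Y^K_{j,k})\}$ by at most
\[
C|\xi_s|\sum_k\big\{|\bar v(mk-s)|+|v_j(mk-s)|\,|\bar Y_k^{(s)}|\big\},
\]
where $\bar Y_k^{(s)}$ is $\bar Y_k$ without its $s$th term. This variable is independent of $\xi_s$ and has $L^2$ norm at most $\|\bar v\|_2$. The Efron--Stein inequality \cite[Chapter~3]{BLM} and Minkowski's inequality give
\[
\Var U\le Cn_j\big([\bar v]^2+[v_j]^2\|\bar v\|_2^2\big)\le Cn_j[\bar v]^2 .
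\]
The truncation error is therefore negligible when $n\to\infty$ and then $K\to\infty$.

Fix $K$, and group the terms at scale $J_0+i$ into consecutive blocks of length $2^{\ell-i}$. Up to a bounded number of terms, we obtain a sum of $n_{J_0+\ell}$ stationary vectors. They are uniformly bounded and have a bounded range of dependence. By Lemma~\ref{lem:w}(ii) and Lindeberg's theorem, $(Y^K_{j+u,0},Y^K_{j,k})$ converges to a centered normal pair. Its variances are $\|\Psi_K\|_2^2$ and its covariance is $2^{-u/2}\int\Psi_K(2^{-u}x)\Psi_K(x+k)dx$, where $\Psi_K=\Psi\one_{[-K,K]}$. The CLT for finitely dependent arrays \cite{Or} now gives a normal limit. For $i-i'=u\ge0$, its $(i,i')$ covariance is $2^{i'}$ times the sum over $k$ of the covariances of $g_i$ and $g_{i'}$ evaluated at these pairs.

For a normal pair, the covariance of two Lipschitz functions is at most a constant times the modulus of the covariance of the pair. By \eqref{summable}, we may thus let $K\to\infty$ under the sum over $k$. Mehler's formula identifies the limit with \eqref{Sigma}.
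\end{proof}

We pass to indicator functions by means of Selberg's functions \cite{Va}. For $x,T>0$, there are even integrable functions $g^\pm\in\mathcal B_T$ such that $g^-\le\one_{[-x,x]}\le g^+$ and $\|g^\pm-\one_{[-x,x]}\|_1=2\pi/T$. In particular,
\begin{equation}\label{selberg}
|\hat g^\pm(t)-2t^{-1}\sin(tx)|\le2\pi/T .
\end{equation}
Let $\chi_{j,r}$ be the characteristic function of $S_r$ evaluated at independent copies of $Y_{j,0}$. It equals $\theta_j(t)$ if $r=1$, and $|\theta_j(t/\sqrt r)|^r$ if $r$ is even. In both cases it satisfies the bound \eqref{decay}.

\begin{lemma}\label{lem:pop}
Uniformly in $x>0$,
\begin{equation}\label{inversion}
G_{j,r}(x)=\frac1\pi\int_{-j}^j\frac{\sin tx}t\chi_{j,r}(t)\,dt+O(m^{-\beta'}).
\end{equation}
Moreover $z_{j,r}\to z$ and, as $j\to\infty$ and $x\to z$,
\begin{equation}\label{slope}
G_{j,r}(x)-p=\{2\varphi(z)+o(1)\}(x-z_{j,r})+O(m^{-\beta'}).
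\end{equation}
\end{lemma}

\begin{proof}
Take Selberg's functions with $m^{\beta'}$ in place of $T$. Then $G_{j,r}(x)$ lies between the two numbers $\frac1{2\pi}\int\hat g^\pm\chi_{j,r}$, and \eqref{inversion} follows from \eqref{selberg} and \eqref{decay}.

Call $\tilde G(x)$ the main term of \eqref{inversion}. Since $\|v_j\|_\infty\to0$, Lindeberg's theorem gives $\chi_{j,r}(t)\to e^{-t^2/2}$, whence $z_{j,r}\to z$. By dominated convergence, $\tilde G'\to2\varphi$ uniformly. As $\tilde G$ is continuous and $G_{j,r}(z_{j,r}-)\le p\le G_{j,r}(z_{j,r})$, we have $\tilde G(z_{j,r})=p+O(m^{-\beta'})$. The mean value theorem yields \eqref{slope}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:scale}}

Fix $i$ and $y\in\R$. Let $j=J_0+i$, $r=r_i$ and $x=z_{j,r}+y/\sqrt N$. Consider the $n_j^r$ numbers $S_r(Y_{j,k_1},\dots,Y_{j,k_r})$. Let $\chi^n$ be their empirical characteristic function and $G^n$ the empirical distribution function of their absolute values. By \eqref{selberg} and \eqref{decay},
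\begin{equation}\label{sandwich}
\frac1{2\pi}\int\hat g^-(\chi^n-\chi_{j,r})-\frac CT\le G^n(x)-G_{j,r}(x)\le\frac1{2\pi}\int\hat g^+(\chi^n-\chi_{j,r})+\frac CT,
\end{equation}
and $\sqrt N/T\to0$ because $\beta'>\beta$.

If $r=1$, the two integral terms equal $N^{-1/2}Z_j(g_n^\pm)$ with $g_n^\pm=g^\pm$. If $r$ is even, then
\[
\chi^n(t)-\chi_{j,r}(t)=|\theta_j+D_j|^r-|\theta_j|^r=r|\theta_j|^{r-2}\Re(\overline{\theta_j}D_j)+O(|D_j|^2),
\]
where $\theta_j$ and $D_j$ are evaluated at $t/\sqrt r$. Since $\|\hat g^\pm\|_1\le C\log N$, Lemma~\ref{lem:clt}(i) shows that the remainder contributes $O_P(N^{-1}\log N)$. The linear term contributes $N^{-1/2}Z_j(g_n^\pm)$, where
\[
g_n^\pm(u)=\frac r{2\pi}\int\hat g^\pm(t)\,\big(|\theta_j|^{r-2}\overline{\theta_j}\big)(t/\sqrt r)\,e^{\ii tu/\sqrt r}dt .
\]
By \eqref{selberg}, $\hat g^\pm$ tends to $2t^{-1}\sin(tz)$ in $L^2$. In both cases, therefore, $g_n^\pm\in\mathcal B_T$ tends in $L^2$ to
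\[
g^{(r)}(u)=r\,\Prob\big(|u+\sqrt{r-1}\,\mathcal Z|\le z\sqrt r\big),\qquad\mathcal Z\sim\mathcal N(0,1).
\]
Lemma~\ref{lem:clt}(i) gives $Z_j(g_n^+-g_n^-)=o_P(1)$. Combining \eqref{sandwich} and \eqref{slope}, we obtain
\begin{equation}\label{lin}
\sqrt N\{G^n(x)-p\}=Z_j(g_n^+)+2\varphi(z)y+o_P(1).
\end{equation}

The filter $h_j$ annihilates polynomials of degree less than $M$ and has length $O(2^j)$. The contamination thus alters at most $CK_n$ coefficients at scale $j$. It changes $G^n$ uniformly by $O(K_n/N)=o_P(N^{-1/2})$, so \eqref{lin} remains true for the contaminated data.

Put $\hat z=z\hat\sigma_{j,r}/\sigma_j$. We have $\hat z\le x$ if and only if $G^n(x)\ge\lfloor pn_j^r\rfloor/n_j^r$. Hence
\[
\{\sqrt N(\hat z-z_{j,r})\le y\}=\{-Z_j(g_n^+)+o_P(1)\le2\varphi(z)y\}.
\]
By Lemma~\ref{lem:clt}(i), $\limsup_n\Var Z_j(g_n^+)$ is bounded independently of $y$. Chebyshev's inequality then shows that $\sqrt N(\hat z-z_{j,r})$ is bounded in probability. The $i$th coordinate in \eqref{cltscale} is $2\sqrt N\log(\hat z/z_{j,r})$, so the last assertion of the theorem follows.

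Let now $J_0$ be admissible. The coefficients $c_q(g^{(r)})$ vanish for odd $q$. For even $q\ge2$, Mehler's formula gives
\[
c_q(g^{(r)})=r^{1-q/2}\int_{-z}^zH_q\varphi=-2r^{1-q/2}\varphi(z)H_{q-1}(z).
\]
Apply Lemma~\ref{lem:clt}(ii) jointly at the $\ell+1$ scales, with one value of $y$ for each. The limit does not depend on these values and has continuous marginals. Consequently the vector with coordinates $2\varphi(z)\sqrt N(\hat z-z_{j,r})$ has a centered normal limit with covariance \eqref{Sigma}, where $g_i=g^{(r_i)}$. The delta method divides this covariance by $z^2\varphi(z)^2$, which gives \eqref{V}.\qed

\subsection{Proofs of Proposition~\ref{prop:match} and Theorem~\ref{th:main}}

Since $\E\xi_0^2<\infty$, the function $\log|\theta|$ is $C^2$ near $0$. Let $\mathcal L\in C^2(\R)$ have a bounded second derivative and agree with $\log|\theta|$ near $0$. Then $\mathcal L(0)=\mathcal L'(0)=0$. For $|t|\le j$, put
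\[
F(y)=2rm\,\mathcal L\big(ty/\sqrt{2rm}\big),
\]
so that $\|F''\|_\infty\le Ct^2$. By Lemma~\ref{lem:w}(iii), $j\|v_j\|_\infty\to0$. Hence, for large $j$,
\[
\log\chi_{j,2r}(t)=\frac1m\sum_sF\big(\sqrt m\,v_j(s)\big),\qquad
\log\chi_{j+1,r}(t)=\frac1{2m}\sum_sF\big(\sqrt{2m}\,v_{j+1}(s)\big).
\]
The function $F$ is the same in the two sums. By Lemma~\ref{lem:quad}, both equal $\int F(\Psi)+O(t^2m^{-\beta})$. With \eqref{decay}, this gives
\[
|\chi_{j,2r}(t)-\chi_{j+1,r}(t)|\le Ct^2m^{-\beta}\mathcal E(t),\qquad|t|\le j .
\]
By \eqref{inversion}, $\sup_x|G_{j,2r}(x)-G_{j+1,r}(x)|=O(m^{-\beta})$. Apply \eqref{slope} to both distribution functions at $x=z_{j,2r}$. We find $z_{j,2r}-z_{j+1,r}=O(m^{-\beta})$, which proves Proposition~\ref{prop:match}.

By \eqref{sigma} and the constraints on $\mathbf w$, each of our estimators satisfies
\begin{equation}\label{decomp}
\hat d-d=N^{-1/2}\mathbf w^T\mathbf U_n+\sum_{i=0}^\ell w_i\varepsilon_{J_0+i,r_i}+O(2^{-\beta J_0}),
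\end{equation}
where $\mathbf U_n$ is the vector in \eqref{cltscale}. For $\hat d_{\SM}$ all orders are even and $r_i=2r_{i+1}$. Proposition~\ref{prop:match} and $\sum w_i=0$ show that the sum in \eqref{decomp} is $O(2^{-\beta J_0})$. Both assertions of Theorem~\ref{th:main} now follow from Theorem~\ref{th:scale}.\qed

\subsection{Proof of Proposition~\ref{prop:bias}}

We drop the index $r$ and write $v_s=v_j(s)$, $P_q=\sum_sv_s^q$ and $\delta_j=G_j(z)-p$. By Lemma~\ref{lem:pop}, $\varepsilon_j\to0$ and
\begin{equation}\label{epsdelta}
\varepsilon_j=-\{1+o(1)\}\frac{\delta_j}{z\varphi(z)}+O(m^{-\beta}).
\end{equation}
For both estimators, $\chi_j(t)=\prod_s\vartheta(tv_s)$, where $\vartheta$ is the characteristic function of $\zeta$. By the symmetrization inequalities, the tail and moment conditions in $(\mathrm C_*)$ hold for $\zeta$ if and only if they hold for $\xi_0$.

\emph{Step 1: truncated moments.} For $2\le\mu<\nu$, let
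\[
\Lambda_{\mu\nu}(y)=\E\min(|y\zeta|^\mu,|y\zeta|^\nu),\qquad L_{\mu\nu}=\sum_s\Lambda_{\mu\nu}(v_s).
\]
The ratio $\Lambda_{\mu\nu}(y)/y^2$ is nondecreasing in $|y|$. Also $\Lambda_{\mu\nu}(ty)\le(1+|t|)^\nu\Lambda_{\mu\nu}(y)$, and $\Lambda_{\mu\nu}(y)\ge c|y|^\nu$ for $|y|\le1$. By Lemma~\ref{lem:w}(ii), at least $cm$ of the $|v_s|$ exceed $cm^{-1/2}$. Together with Lemma~\ref{lem:w}(iii), this gives
\begin{equation}\label{Lcomp}
L_{\mu\nu}\ge cm\Lambda_{\mu\nu}(m^{-1/2}),\qquad\text{and}\qquad L_{\mu\nu}\le Cm\Lambda_{\mu\nu}(m^{-1/2})\ \text{ if }\beta\ge1 .
\end{equation}
By \eqref{Lcomp} and Lemma~\ref{lem:w}(iii), $L_{\mu\nu}=O(m^{-\beta})$ if and only if $\Lambda_{\mu\nu}(y)=O(|y|^{2+2\beta})$ as $y\to0$. Hence, for $\mu<2+2\beta\le\nu$,
\begin{equation}\label{tails}
L_{\mu\nu}=O(m^{-\beta})\iff
\begin{cases}\Prob(|\zeta|>x)=O(x^{-2-2\beta})&\text{if }2+2\beta<\nu,\\ \E|\zeta|^\nu<\infty&\text{if }2+2\beta=\nu.\end{cases}
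\end{equation}
The first case follows from $\Prob(|y\zeta|>1)\le\Lambda_{\mu\nu}(y)$ and integration of the tail. The second follows from monotone convergence of $\Lambda_{\mu\nu}(y)/|y|^\nu$. If $2+2\beta>\nu$, the left side of \eqref{tails} is false.

\emph{Step 2: signs.} Let $\Gamma(y)=\Prob(|\mathcal Z+y|\le z)$. Let $\Gamma_2$ and $\Gamma_4$ be $\Gamma$ minus its Taylor polynomials at $0$ of degrees $2$ and $4$. We claim that, on $\R$,
\begin{equation}\label{signs}
\Gamma_2(y)\asymp\min(y^2,y^4),\qquad-\Gamma_4(y)\asymp\min(y^4,y^6).
\end{equation}
Indeed, $\Gamma(y)=\Xi(y^2)$, where $\Xi(\lambda)=\sum_k\pi_k\Prob(\chi^2_{2k+1}\le z^2)$ and the $\pi_k$ are the Poisson probabilities with mean $\lambda/2$. Let $f_\nu$ be the chi-square density with $\nu$ degrees of freedom, evaluated at $z^2$. We have $\Prob(\chi^2_{\nu+2}\le z^2)-\Prob(\chi^2_\nu\le z^2)=-2f_{\nu+2}$ and $f_{\nu+2}=z^2f_\nu/\nu$. With $\nu=2k+3$, it follows that
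\begin{gather*}
\Xi'=-\sum_k\pi_kf_\nu,\qquad\Xi''=\frac12\sum_k\pi_kf_\nu\Big(1-\frac{z^2}\nu\Big),\\
\Xi'''=-\frac14\sum_k\pi_kf_\nu\Big(1-\frac{2z^2}\nu+\frac{z^4}{\nu(\nu+2)}\Big).
\end{gather*}
For both estimators $z^2<3/2$, so $\Xi'<0$, $\Xi''>0$ and $\Xi'''<0$ on $[0,\infty)$. Taylor's formula gives \eqref{signs} on bounded sets, and the boundedness of $\Xi$ gives it at infinity. We also note that $\Gamma^{(q)}(0)=-2\varphi(z)H_{q-1}(z)$ for even $q\ge2$.

\emph{Step 3: expansion of $\delta_j$.} Write $\vartheta(u)=1-u^2/2+A_1(u)+\ii A_2(u)$, where
\[
A_1(u)=\E(\cos u\zeta-1+u^2\zeta^2/2),\qquad A_2(u)=\E(\sin u\zeta-u\zeta).
\]
Then $0\le A_1\le\Lambda_{24}$ and $|A_2|\le\Lambda_{23}$. By Cauchy--Schwarz, $\Lambda_{23}(u)^2\le u^2\Lambda_{24}(u)$ and $L_{23}^2\le L_{24}$. For small $u$, let $\eta(u)=\log\vartheta(u)+u^2/2$. Expanding the logarithm gives
\[
\Re\eta(u)=A_1(u)-u^4/8+O(u^2\Lambda_{24}(u)),\qquad\Im\eta(u)=A_2(u)\{1+O(u^2)\}.
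\]
For $|t|\le j$, we have $\chi_j(t)=e^{-t^2/2+\eta_j(t)}$ with $\eta_j(t)=\sum_s\eta(tv_s)$, and
\[
|\eta_j(t)|\le t^2/4,\qquad|\Re\eta_j(t)|\le C(1+|t|)^4L_{24},\qquad|\Im\eta_j(t)|\le C(1+|t|)^3L_{23}.
\]
Put $\mathcal I[h]=\frac1\pi\int_{-j}^j\frac{\sin tz}te^{-t^2/2}h(t)dt$. If $h$ is bounded by a fixed polynomial, extending the integral to $\R$ costs $O(m^{-\beta})$. Over $\R$, the functions $\cos ty$, $t^4$ and $t^6$ give $\Gamma(y)$, $\Gamma^{(4)}(0)$ and $-\Gamma^{(6)}(0)$. By \eqref{inversion}, $\delta_j=\mathcal I[\Re e^{\eta_j}-1]+O(m^{-\beta})$. Since $e^x\cos y-1=x-y^2/2+O((x^2+y^4)e^{|x|})$, we obtain
\begin{equation}\label{master}
\begin{split}
\delta_j={}&\sum_s\E\Gamma_2(v_s\zeta)-\frac{\Gamma^{(4)}(0)}8P_4-\frac12\mathcal I[(\Im\eta_j)^2]\\
&+O\Big(L_{24}^2+\sum_sv_s^2\Lambda_{24}(v_s)+m^{-\beta}\Big).
\end{split}
\end{equation}

\emph{Step 4: the case $\E\zeta^4=\infty$.} As $y\to0$, we have $\Lambda_{24}(y)/y^2\to0$ and $\Lambda_{24}(y)/y^4\to\infty$. Hence $P_4$, $L_{24}^2$ and $\sum v_s^2\Lambda_{24}(v_s)$ are $o(L_{24})$. Splitting at $|\zeta|=K$ and using Cauchy--Schwarz,
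\[
L_{23}\le K^3P_4^{1/2}+(\E\zeta^2\one_{|\zeta|>K})^{1/2}L_{24}^{1/2}.
\]
As $K$ is arbitrary, $L_{23}^2=o(L_{24})$. By \eqref{master} and \eqref{signs}, $\delta_j=R_j+O(m^{-\beta})$ with $R_j\asymp L_{24}$. With \eqref{epsdelta} and \eqref{tails}, this proves (i) and (ii) in this case.

\emph{Step 5: the case $\E\zeta^4<\infty$.} Now $\Lambda_{24}(y)\le Cy^4$. By Lemma~\ref{lem:w}(iii), $P_4^2\le P_6\le Cm^{-\beta}$, so the remainder in \eqref{master} is $O(m^{-\beta})$. If $\beta\le1$, the other terms are $O(P_4)=O(m^{-\beta})$, and $(\mathrm C_*)$ holds. This proves (i) and (ii).

Let $\beta>1$. Then $\sqrt m\,v_s$ and $\Psi$ are bounded. Apply Lemma~\ref{lem:quad} to functions which agree with $y^3$ and $y^4$ on a large interval. This gives
\[
\sqrt m\,P_3=\int\Psi^3+O(m^{-\beta}),\qquad mP_4=\int\Psi^4+O(m^{-\beta}).
\]
Moreover $\Im\eta_j(t)=-\kappa_3P_3t^3/6+O((1+|t|)^5L_{35})$, and $L_{35}\le CP_4$. Insert these relations and $\Gamma_2(y)=\Gamma_4(y)+\Gamma^{(4)}(0)y^4/24$ in \eqref{master}:
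\[
\delta_j=\frac{\kappa_4}{24}\Gamma^{(4)}(0)P_4+\frac{\kappa_3^2}{72}\Gamma^{(6)}(0)P_3^2+\sum_s\E\Gamma_4(v_s\zeta)+O(m^{-1/2}L_{35}+m^{-\beta}).
\]
The first two terms add up to $-z\varphi(z)b_*/m+O(m^{-\beta})$. Splitting at $|\zeta|=K$ gives $y\Lambda_{35}(y)\le K^5y^6+K^{-1}\Lambda_{46}(y)$ for $y>0$. By \eqref{Lcomp},
\[
m^{-1/2}L_{35}\le CK^5m^{-2}+CK^{-1}L_{46}.
\]
Fix $K$ large and use \eqref{signs}. We conclude that
\[
\delta_j=-z\varphi(z)b_*/m-R_j+O(m^{-\beta}),\qquad R_j\asymp L_{46}.
\]
By dominated convergence, $L_{46}=o(1/m)$. This proves (iii), and also (i) and (ii) when $b_*\neq0$. When $b_*=0$, they follow from \eqref{epsdelta} and \eqref{tails}.\qed

\subsection{Proof of Theorem~\ref{th:iff}}

Part (i) follows from \eqref{decomp}, Theorem~\ref{th:scale} and Proposition~\ref{prop:bias}(ii).

For (ii), put $\mu_J=\sum_iw_i\varepsilon_{J+i}$. By \eqref{decomp} and Theorem~\ref{th:scale}, $\sqrt N\mu_{J_0}$ is bounded for every admissible $J_0$. We claim that $\mu_J=O(2^{-\beta J})$. Otherwise $A_k=2^{\beta J_k}|\mu_{J_k}|\to\infty$ along some sequence $J_k\to\infty$. Put $N_k=\lceil2^{2\beta J_k}/A_k\rceil$. Then $N_k\to\infty$, $N_k2^{-2\beta J_k}\to0$ and $\sqrt{N_k}|\mu_{J_k}|\to\infty$. After passing to a subsequence, the integers $N_k2^{J_k}$ are distinct. Take any admissible sequence and redefine it to be $J_k$ at $n=N_k2^{J_k}$. It remains admissible, which is a contradiction.

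Let $\bar w_i=-(w_0+\dots+w_i)>0$ and $E_J=\sum_{i<\ell}\bar w_i\varepsilon_{J+i}$. Summation by parts gives $\mu_J=E_{J+1}-E_J$. Since $E_J\to0$, we get $E_J=-\sum_{J'\ge J}\mu_{J'}=O(2^{-\beta J})$. Proposition~\ref{prop:bias}(i) then gives $\varepsilon_J=O(2^{-\beta J})$, and Proposition~\ref{prop:bias}(ii) gives $(\mathrm C_*)$.

For (iii), Proposition~\ref{prop:bias}(iii) shows that $2^J\mu_J\to-b_*\sum_{i<\ell}\bar w_i2^{-i-1}\ne0$. As $\sqrt N2^{-J_0}=(\sqrt N/n^{1/3})^3\to\infty$, the result follows from \eqref{decomp}.\qed

\section{Technical lemmas}\label{sec:lemmas}

These lemmas use the notation of Section~\ref{sec:proofs}, but none of its results. Define the real function $V_j$ by
\[
\hat V_j(\omega)=m^{-1/2}\hat v_j(\omega/m)\one_{|\omega|\le\pi m},
\]
so that $V_j(s/m)=\sqrt m\,v_j(s)$ for $s\in\Z$.

\begin{lemma}\label{lem:w}
The following hold.
\begin{enumerate}
\item[(i)] There is $\tau'\in\R$ such that, for all $\omega\in\R$,
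\[
|\hat V_j(\omega)|+|\hat\Psi(\omega)|\le C(1+|\omega|)^{-\gamma},\qquad
|\hat V_j(\omega)-e^{\ii\tau'\omega/m}\hat\Psi(\omega)|\le Cm^{-\beta}(1+|\omega|)^{\beta-\gamma}.
\]
Moreover $\|V_j'\|_2^2\le Cm^{2-\beta}$.
\item[(ii)] The functions $x\mapsto\sqrt m\,v_j(\lfloor mx\rfloor)$ converge to $\Psi$ in $L^2$. The same holds for $v_j^\circ$.
\item[(iii)] $\sum_s|v_j(s)|^{2+2\beta}\le Cm^{-\beta}$. If $\beta\ge1$, then $\|v_j\|_\infty\le Cm^{-1/2}$ and $\Psi$ is bounded.
\item[(iv)] The correlation matrix of $(Y_{j,k})_k$ has operator norm at most $C$, and its off-diagonal entries have modulus at most $1-c$. The operator norm of the covariance matrix of $(Y_{j,k}-Y^\circ_{j,k})_k$ tends to $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{Hj}, \eqref{sigma} and $d\le M$,
\begin{equation}\label{env}
|\hat v_j(\lambda)|+|\hat v_j^\circ(\lambda)|\le Cm^{1/2}(1+m|\lambda|)^{-\gamma},\qquad|\lambda|\le\pi .
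\end{equation}
With (W2) and (W3), this gives the first bound. It implies the second when $|\omega|>\pi m$. Next, $\hat\phi(\lambda)=e^{\ii\tau_\phi\lambda}+O(\lambda^2)$ for some real $\tau_\phi$. With $\tau'=\tau+\tau_\phi+d/2$, we therefore have
\[
(1-e^{-\ii\lambda})^{-d}\hat a(\lambda)\hat\phi(\lambda)=(\ii\lambda)^{-d}\{e^{\ii\tau'\lambda}+O(|\lambda|^\beta)\}.
\]
By \eqref{Hj} and \eqref{sigma}, for $|\omega|\le\pi m$,
\[
|\hat V_j(\omega)-e^{\ii\tau'\omega/m}\hat\Psi(\omega)|\le Cm^{-\beta}(1+|\omega|)^\beta|\hat\Psi(\omega)|+Cm^{-\alpha-M}|\omega|^{M-d}.
\]
The last term is at most $C\{(1+|\omega|)/m\}^{\alpha+M}(1+|\omega|)^{-\gamma}$, and $\alpha+M>\beta$. This proves the second bound. The bound on $V_j'$ follows from $2\gamma-\beta>1$, since $\omega^2\le Cm^{2-\beta}|\omega|^\beta$ on the support of $\hat V_j$.

(ii) By (i) and dominated convergence, $V_j\to\Psi$ in $L^2$. Also $\|V_j(\lfloor m\,\cdot\rfloor/m)-V_j\|_2\le\|V_j'\|_2/m\to0$. The assertion on $v_j^\circ$ follows from (iv), which gives $\|v_j-v_j^\circ\|_2\to0$.

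(iii) Let $q=2+2\beta$ and $q'=q/(q-1)$. Then $\gamma q'>(1+\beta)^2/(1+2\beta)>1$. The Hausdorff--Young inequality and \eqref{env} give $\|v_j\|_q\le C\|\hat v_j\|_{q'}\le Cm^{1/q-1/2}$. If $\beta\ge1$, then $\gamma>1$, so $\hat V_j$ and $\hat\Psi$ are bounded in $L^1$.

(iv) The spectral density of $(Y_{j,k})_k$ is $f_j(\omega)=\frac1{2\pi}\sum_l|\hat V_j(\omega+2\pi l)|^2$. It is bounded by (i), and it integrates to $1$. For $k\ne0$, the set of $|\omega|\le\pi$ on which $1\pm\cos k\omega\le\epsilon$ has measure at most $C\sqrt\epsilon$, uniformly in $k$. Hence $\int(1\pm\cos k\omega)f_j(\omega)d\omega\ge c$. Finally, $|\hat a(\lambda)-1|\le C|\lambda|^{\beta\wedge1}$. The spectral density of $(Y_{j,k}-Y^\circ_{j,k})_k$ is thus at most
\[
C\sum_l\min\{1,(1+|l|)/m\}^{2(\beta\wedge1)}(1+|l|)^{-2\gamma},
\]
which tends to $0$.
\end{proof}

\begin{lemma}\label{lem:quad}
For every real $F\in C^2(\R)$ with $F(0)=F'(0)=0$ and $F''$ bounded,
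\[
\Big|\frac1m\sum_sF\big(\sqrt m\,v_j(s)\big)-\int F(\Psi(x))\,dx\Big|\le C\|F''\|_\infty m^{-\beta},
\]
where $C$ does not depend on $F$.
\end{lemma}

\begin{proof}
Take $\|F''\|_\infty=1$, and write $V=V_j$ and $U=F'(V)$. Then $|U|\le|V|$ and $|U'|\le|V'|$. The function $F(V)$ and its derivative $UV'$ are integrable. Since $\hat V$ vanishes outside $[-\pi m,\pi m]$, we have for $k\ne0$
\[
|\widehat{F(V)}(2\pi mk)|=\frac{|\widehat{UV'}(2\pi mk)|}{2\pi m|k|}\le\frac C{m|k|}\|V'\|_2\Big(\int_{|\omega-2\pi mk|\le\pi m}|\hat U|^2\Big)^{1/2}.
\]
The intervals of integration do not overlap and lie in $|\omega|\ge\pi m$. Poisson's summation formula and Cauchy--Schwarz give
\[
\Big|\frac1m\sum_sF(V(s/m))-\int F(V)\Big|\le Cm^{-2}\|V'\|_2\|U'\|_2\le Cm^{-\beta}.
\]

Put $\Psi_j=\Psi(\cdot+\tau'/m)$, so that $\int F(\Psi_j)=\int F(\Psi)$. By Lemma~\ref{lem:w}(i) and $2\gamma-\beta>1$, the functions $V$ and $\Psi_j$ are bounded in the Sobolev space $H^{\beta/2}$, and $\|V-\Psi_j\|_{H^{-\beta/2}}\le Cm^{-\beta}$. The function $F'$ is $1$-Lipschitz and vanishes at $0$. Since $0<\beta/2\le1$, the description of Sobolev norms by first differences gives $\|F'(h)\|_{H^{\beta/2}}\le C\|h\|_{H^{\beta/2}}$. By duality,
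\[
\Big|\int F(V)-\int F(\Psi_j)\Big|\le C\int_0^1\big\|F'(\Psi_j+u(V-\Psi_j))\big\|_{H^{\beta/2}}\|V-\Psi_j\|_{H^{-\beta/2}}\,du\le Cm^{-\beta}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:loc}
We have $\sum_{i\in\Z}\|\Psi\|_{L^2[i,i+1]}<\infty$. Assume that $N\to\infty$ and $N=O(2^{2\beta J_0})$. Then the weights $v_j^\circ$ are localized. Under \textup{(A1)} or \textup{(A2)}, $[v_j]\le C$, and the weights $v_j$ are localized if $J_0$ is admissible.
\end{lemma}

\begin{proof}
We have $\sigma_jv_j^\circ=\Delta^{M-d}\tilde h_j$. By \eqref{Hj}, $\|\tilde h_j\|_2\le Cm^M$, whence $\|\tilde h_j\|_1\le Cm^{M+1/2}$. If $d=M$, then $v_j^\circ$ vanishes for $|s|>C_0m$; put $\epsilon=1$. Otherwise put $\epsilon=M-d$, and recall that the coefficients of $\Delta^\epsilon$ are $O(|s|^{-1-\epsilon})$. In both cases,
\[
|v_j^\circ(s)|\le Cm^{-1/2}(|s|/m)^{-1-\epsilon},\qquad|s|>2C_0m .
\]
Since $\|v_j^\circ\|_2\le C$, the $\ell^2$ norm of $v_j^\circ$ on the block $[im,(i+1)m)$ is at most $C(1+|i|)^{-1-\epsilon}$. By Lemma~\ref{lem:w}(ii), the same bound holds for $\|\Psi\|_{L^2[i,i+1]}$. A sequence supported on one block satisfies $[x]=\|x\|_2$. Summing over the blocks shows that $v_j^\circ$ is localized.

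If $a\in\ell^1$, then $[a\star v_j^\circ]\le\|a\|_1[v_j^\circ]$ and
\[
[(a\star v_j^\circ)\one_{|s|>Km}]\le\|a\|_1[v_j^\circ\one_{|s|>(K-1)m}]+[v_j^\circ]\sum_{|s|>m}|a_s| .
\]
Thus $a\star v_j^\circ$ is localized, which settles (A2). Under (A1), let $a'$ be the finite filter with transfer function $1+\tau(1-e^{-\ii\lambda})$. Then $a'\star v_j^\circ$ is localized, and $|\hat a(\lambda)-\hat{a'}(\lambda)|\le C|\lambda|^\beta$. By \eqref{env} and $\gamma>\beta+1/2$,
\[
[(a-a')\star v_j^\circ]\le\sqrt{n_j}\,\|(a-a')\star v_j^\circ\|_2\le C\sqrt Nm^{-\beta}.
\]
This is bounded, and it tends to $0$ if $J_0$ is admissible.
\end{proof}

\begin{lemma}\label{lem:cf}
There exist $\beta'>\beta$ and $\kappa>0$ such that, for large $j$, all $k\ne l$ and all $|t|,|u|\le2m^{\beta'}$, the sequence $x_s=tv_j(mk-s)+uv_j(ml-s)$ satisfies
\[
Q(x)\ge c\min(t^2+u^2,m^\kappa)-C .
\]
\end{lemma}

\begin{proof}
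Let $\varrho=(t^2+u^2)^{1/2}$, which we may assume positive. By Lemma~\ref{lem:w}(iv), $c\varrho\le\|x\|_2\le2\varrho$. Since $Q(y)\sim y^2$ as $y\to0$, there is $\epsilon_0>0$ such that $Q(y)\ge y^2/2$ for $|y|\le\epsilon_0$.

Under (A2) or (A3), Cram\'er's condition gives $Q(y)\ge c\min(y^2,1)$ on $\R$. Hence $Q(x)\ge c\|x\|_2^2\min(1,\|x\|_\infty^{-2})$. By Lemma~\ref{lem:w}(iii), $\|x\|_\infty^2\le C\varrho^2m^{-\beta/(1+\beta)}$. The result follows with $\kappa=\beta/(1+\beta)$ and any $\beta'$.

Under (A1), choose $\beta<\beta'<\gamma-1/2$ and $\kappa=1-\beta'/(\gamma-1/2)$. Write $x=x'+x''$, where $x'$ carries the frequencies $|\lambda|\le m^{-\kappa}$ and $x''$ the others. By \eqref{env},
\[
\|x''\|_2\le C\varrho\,m^{(1-\kappa)(1/2-\gamma)}=C\varrho\,m^{-\beta'}\le C .
\]
In particular $\|x'\|_2\ge c\varrho$ for large $j$. Put $\mu=\min(\|x'\|_2,\epsilon_0m^{\kappa/2})$. Fix an integer $R>\beta'/\kappa$, and consider the differences
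\[
y_i=(I-B^{2^i})^Rx',\qquad i\ge0 .
\]
For large $j$, we have $\|y_0\|_2\le m^{-\kappa R}\|x'\|_2\le\mu$. Since $y_{i+1}=(I+B^{2^i})^Ry_i$, we have $\|y_{i+1}\|_2\le2^R\|y_i\|_2$. As $i\to\infty$, the translates of $x'$ become orthogonal, so that $\|y_i\|_2^2\to\binom{2R}R\|x'\|_2^2>\mu^2$. The last $i$ with $\|y_i\|_2\le\mu$ therefore satisfies $\|y_i\|_2\ge2^{-R}\mu$.

The frequencies of this $y_i$ lie in $|\lambda|\le m^{-\kappa}$. Hence $\|y_i\|_\infty\le m^{-\kappa/2}\|y_i\|_2\le\epsilon_0$, and $Q(y_i)\ge\|y_i\|_2^2/2\ge c\mu^2$. On the other hand, $y_i$ is a signed sum of $2^R$ translates of $x'$. By subadditivity,
\[
c\mu\le\sqrt{Q(y_i)}\le2^R\sqrt{Q(x')}\le2^R\big\{\sqrt{Q(x)}+\|x''\|_2\big\}.
\]
Thus $Q(x)\ge c\mu^2-C$, as required.
\end{proof}

\end{document}
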